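# No Data-independent Transport Cost Characterizes a Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow of a diffusion model pairs noise with data, and a recurring question is whether this pairing is an optimal transport. The known counterexamples concern the quadratic cost. They leave open whether another cost, or another noising process, would succeed. We show that in dimension at least two the answer is negative for every time-homogeneous elliptic noising process and every non-trivial locally Lipschitz cost. For the standard Ornstein–Uhlenbeck process, no regularity of the cost is needed. The proof adapts an overlapping mechanism from the study of implicit regularization. To realize the mechanism, we prove that a suitable dataset makes the standard sampler send any finitely many noise vectors to any prescribed outputs.

## 1 Introduction

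A diffusion model is trained only to reproduce a distribution. Its deterministic sampler, the probability flow ODE (Song et al., 2021), nevertheless selects one of the many couplings between noise and data. Khrulkov et al. (2023) found this coupling numerically indistinguishable from quadratic optimal transport. Lavenant & Santambrogio (2022) proved that the two can differ.

Ruling out one cost does not rule out a variational principle. In their conclusion, Khrulkov et al. suggest that a more elaborate diffusion process might lead to a feature-based cost, and they leave this open. We address three questions:

(i) Does the standard sampler obey any rule that can be checked on finitely many input–output pairs?

(ii) Is it optimal for some other cost?

(iii) Can the noising process be redesigned so that its sampler is optimal for some cost?

In (ii) and (iii), optimality is exact and the cost is fixed before the data are seen.

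Our starting point is the Two-point Overlapping Mechanism of Zhang, Xu, Luo & Zhang (2022). If two datasets offer a training algorithm the same two solutions and it chooses differently, then no data-independent regularizer can prefer either solution. Here the two solutions are the two ways of matching a pair of noise vectors with a pair of data points. Most of our work goes into constructing enough such datasets. For dimension $d\ge2$, our contributions are the following.

- **(a)** Every assignment of outputs to finitely many distinct noise vectors is realized by the standard sampler of some finite dataset (Theorem 6.1).
- **(b)** Every Borel cost for which the standard sampler is always optimal has the trivial form $c_1(z)+c_2(y)$. Even costs that know the support and finitely many moments of the data cannot always single the sampler out (Theorem 6.2).
- **(c)** For every elliptic diffusion model, on $\mathbb R^d$ or on a manifold, every locally Lipschitz cost for which the sampler is always optimal is trivial (Theorem 6.3).
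- **(d)** Restricting to smooth positive data densities does not help. In particular, no such model computes optimal transport in a feature space (Corollary 6.1).

## 2 Related Works

**Flow maps and optimal transport.** The standard sampler is the heat flow map of Kim & Milman (2012), who left open whether it differs from the Brenier map. Tanana (2021) showed that it does for an anisotropic Gaussian reference measure. Lavenant & Santambrogio (2022) treated the standard Gaussian.

The same map arises in rectified flow. Liu et al. (2023) remarked that rectification should not be expected to optimize a particular cost when $d\ge2$, and Hertrich et al. (2025) gave further counterexamples for the quadratic cost.

The closest recent results are two. Pierret et al. (2026) study finite datasets and give a four-point example whose sampler is not monotone. Pham et al. (2026) construct data for which the coupling is not straight. These works exhibit failures of particular Euclidean properties. We prescribe arbitrarily many input–output pairs in advance, which lets us treat all costs at once and then pass to general noising processes. To our knowledge, Theorems 6.1–6.3 are new.

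**Origin of the methods.** The overlapping argument is that of Zhang et al. (2022), who build on Vardi & Shamir (2021). From Zhang et al. we also take the device of adding samples at widely separated scales, so that the stages of a construction do not interfere. They are free to design the activation function, whereas our dynamics is fixed and only the data can be chosen.

Steering finitely many points with one flow is familiar from the control of neural ODEs (Ruiz-Balet & Zuazua, 2023). There the vector field is a control. Here it is determined at all times by a single dataset.

## 3 Preliminaries

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ for the standard normal distribution function. A *dataset* is a finitely supported probability measure $S=\sum_j w_j\delta_{y_j}$.

**Definition 3.1 (diffusion model).** A diffusion model consists of a connected $d$-dimensional Riemannian manifold $(M,g)$ without boundary, a smooth vector field $b$, and a horizon $\tau\in(0,\infty]$. The diffusion generated by $\frac12\Delta+b$ is assumed not to explode. Let $k_t(y,x)$ be its smooth positive transition density with respect to volume, and put $\rho_t^S=\sum_jw_jk_t(y_j,\cdot)$. The *probability flow* is
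$$\dot X_t=v_t^S(X_t),\qquad v_t^S=b-\tfrac12\nabla\log\rho^S_t. \tag{1}$$
We require it to be well posed in the following sense.

- **(H1)** For every $S$, (1) has a random solution $(X^S_t)_{t>0}$ with $X_t^S\sim\rho_t^S$ for all $t>0$.
- **(H2)** If $\tau=\infty$, then $X^S_t$ converges in probability to some $X_\infty^S$, uniformly over datasets in any compact set. The law of $X^S_\infty$ does not depend on $S$ and is equivalent to the volume.

Every time-homogeneous SDE on $\mathbb R^d$ with smooth coefficients and invertible diffusion matrix has a generator of this form, with $g$ the inverse of that matrix. A noise schedule only reparametrizes time.

**Lemma 3.1.**

(a) In any diffusion model, $X^S_t$ converges in probability, as $t\to0$, to some $X_0^S\sim S$.

(b) The requirements of Definition 3.1 hold if $M$ is compact and $\tau<\infty$. They also hold, for any $\tau$, if $M$ is complete, $b=-\frac12\nabla V$, and $e^{-V}\mathrm{vol}$ is a probability measure satisfying a Poincaré inequality.

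*Proof.* See Appendix A.1. ∎

**Definition 3.2 (sampler).** The *sampler* of $S$ is the joint law $P_S$ of $(X^S_\tau,X_0^S)$.

The *standard model* has $M=\mathbb R^d$, $b(x)=-x/2$ and $\tau=\infty$. The substitution $Z=X_t/\sqrt{1-e^{-t}}$, $s=(e^t-1)^{-1/2}$ turns (1) into
$$\frac{dZ}{ds}=m_S(Z,s),\qquad m_S(x,s)=\frac{\sum_jw_j\,y_j\,e^{-|x-sy_j|^2/2}}{\sum_jw_j\,e^{-|x-sy_j|^2/2}}. \tag{2}$$
Let $Z_S(z,s)$, $s\ge0$, be the solution starting from $z$. The *cell* of a data point $y$ is
$$\Gamma_S(y)=\{z:\ Z_S(z,s)/s\to y\text{ as }s\to\infty\}.$$
We write $T_S(z)=y$ for $z\in\Gamma_S(y)$.

The next lemma is essentially the capture property of Pierret et al. (2026). We need a threshold that is uniform over datasets.

**Lemma 3.2.** For $w,\kappa>0$ there is $s_*=s_*(w,\kappa)>0$ with the following property. If $y$ has weight at least $w$ in $S$, and all other points of $S$ are at distance at least $3\kappa$ from $y$, then
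$$\Gamma_S(y)=\bigcup_{s\ge s_*}\{z:\ |Z_S(z,s)-sy|<\kappa s\}.$$
Each cell is open, and $\gamma(\Gamma_S(y))=S(\{y\})$.

*Proof.* See Appendix A.2. ∎

Thus the standard sampler is the law of $(W,T_S(W))$ with $W\sim\gamma$.

## 4 Characterization by Transport Costs

A *cost* is a Borel function $c:M\times M\to\mathbb R$. Following Zhang et al. (2022), we distinguish two strengths of characterization.

**Definition 4.1.** The cost $c$ *characterizes* $P_S$ if $P_S$ is the unique minimizer of $\int c\,dP$ among the couplings $P$ with the same marginals for which $c$ is integrable.

**Definition 4.2.** The cost $c$ characterizes $P_S$ *in the weak sense* if independent samples $(X,Y)$ and $(X',Y')$ of $P_S$ satisfy
$$c(X,Y)+c(X',Y')\le c(X,Y')+c(X',Y)\quad\text{a.s.} \tag{3}$$

Every minimizer, unique or not, satisfies (3). Otherwise, take an event of positive probability, symmetric in the two samples, on which (3) fails and its four terms are bounded. Exchanging $Y$ and $Y'$ on this event preserves the marginals and lowers the cost.

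We call $c$ *trivial* if there are functions $c_1,c_2$ such that, for every $y$, $c(z,y)=c_1(z)+c_2(y)$ for almost every $z$. A trivial cost gives the same value to all couplings of the noise with $S$, so it carries no information.

## 5 Overlapping Mechanism and Examples

This section concerns the standard model.

### 5.1 Overlapping Mechanism

Fix $y\ne y'$ in $\mathbb R^d$. Two datasets $S,S'$ *overlap at* $(z,z')$ if
$$T_S(z)=T_{S'}(z')=y,\qquad T_S(z')=T_{S'}(z)=y'.$$
Let $(W,\xi)$ be a random element of $\mathbb R^d\times\mathbb R$ with $W\sim\gamma$, and let $(W',\xi')$ be an independent copy. Call $\xi$ *compatible* with $S$ if
$$\xi\le\xi'\quad\text{a.s. on }\{T_S(W)=y,\ T_S(W')=y'\}.$$
For instance, (3) implies that $\xi=c(W,y)-c(W,y')$ is compatible with $S$.

**Lemma 5.1 (Overlapping Mechanism).**

(a) Suppose $S,S'$ overlap at $(z,z')$ and $\xi$ is compatible with both. Put $U=\Gamma_S(y)\cap\Gamma_{S'}(y')$ and $U'=\Gamma_S(y')\cap\Gamma_{S'}(y)$. Then $\xi$ is a.s. constant on $\{W\in U\cup U'\}$.

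(b) Suppose overlapping datasets exist at every pair $z\neq z'$, and $\xi$ is compatible with every dataset. Then $\xi$ is a.s. constant.

*Proof.* See Appendix A.3. ∎

The next two examples are the building blocks for overlapping datasets. Both come from a computation in dimension one. Let $y_1<\dots<y_N$ and $q_j=w_1+\dots+w_j$. Differentiating along (2) shows that
$$\sum_kw_k\Phi(Z-sy_k)=\Phi(z)\quad\text{for all }s.$$
If $q_{j-1}<\Phi(z)<q_j$, this identity keeps $Z-sy_j$ bounded. Hence
$$T_S(z)=y_j,\qquad \lim_{s\to\infty}\Phi(Z-sy_j)=\frac{\Phi(z)-q_{j-1}}{w_j}. \tag{4}$$

### 5.2 Example: Product Datasets

For a product of one-dimensional datasets, (2) decouples into its coordinates, as noted by Boïté et al. (2026). Suppose $a_1,\dots,a_n$ and $y_1,\dots,y_n$ in $\mathbb R^d$ satisfy, in each coordinate $\ell$,
$$y_i^\ell<y_j^\ell\ \Longrightarrow\ a_i^\ell<a_j^\ell. \tag{5}$$
In coordinate $\ell$, cut $\mathbb R$ into consecutive intervals, one for each distinct value of $y_i^\ell$, so that $a_i^\ell$ is interior to the interval of $y_i^\ell$. Give each value the Gaussian measure of its interval. By (4), the product $S$ of these $d$ datasets satisfies $T_S(a_i)=y_i$ for all $i$.

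### 5.3 Example: Two Data Points

Let $|e|=1$, $\lambda>1$ and $S^\circ=\lambda^{-1}\delta_0+(1-\lambda^{-1})\delta_e$. Under (2), only the component along $e$ changes. By (4), on the open half-space $\{\lambda\Phi(e\cdot z)<1\}$ we have
$$\lim_{s\to\infty}Z_{S^\circ}(z,s)=F_{e,\lambda}(z):=z+\big[\Phi^{-1}(\lambda\Phi(e\cdot z))-e\cdot z\big]e. \tag{6}$$
We call $F_{e,\lambda}$ a *move*. It is continuous and injective on its domain. A *chain* is a finite, possibly empty, composition of moves.

For any $p\neq q$, the move with
$$e=\frac{q-p}{|q-p|},\qquad\lambda=\frac{\Phi(e\cdot q)}{\Phi(e\cdot p)} \tag{7}$$
sends $p$ to $q$.

## 6 Overlapping Recipes

### 6.1 Outlier Recipe (Part A)

Seen from a distant outlier, a dataset looks like a single point. The flow therefore performs the move (6) first, and resolves the original data only afterwards.

**Lemma 6.1.** Let $y$ be a point of $S$ whose distance to the other points is at least $3\kappa$.

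(a) Suppose $F_{e,\lambda}(z)\in\Gamma_S(y)$. Put $S_L=\lambda^{-1}S+(1-\lambda^{-1})\delta_{Le}$. Then $z\in\Gamma_{S_L}(y)$ for all large $L$.

(b) Suppose $z\in\Gamma_S(y)$. There is $\theta_0>0$ such that $z\in\Gamma_{(1-\theta)S+\theta Q}(y)$ for all $0\le\theta<\theta_0$ and all datasets $Q$ whose points other than $y$ are at distance at least $3\kappa$ from $y$.

*Proof.* See Appendix A.4. ∎

### 6.2 Outlier Recipe (Part B)

By Part A, successive outliers let us precompose a sampler with any chain. Chains can reorder points in all coordinates at once. The idea is to pull one extreme point far away, where it can be carried around the others while barely disturbing them. Write $z=(z^1,z^\perp)\in\mathbb R\times\mathbb R^{d-1}$.

**Proposition 6.1.** Let $d\ge2$. Let $z_1,\dots,z_n\in\mathbb R^d$ be distinct, and let $O_1,\dots,O_n\subset\mathbb R^{d-1}$ be non-empty open sets. There is a chain $G$, defined at every $z_i$, such that
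$$G(z_1)^1<\dots<G(z_n)^1,\qquad G(z_i)^\perp\in O_i\ \text{ for all }i.$$

*Proof.* See Appendix A.5. ∎

Given distinct $z_i$ and arbitrary $y_i$, the recipe is as follows.

- **(a)** Choose a chain $G=F_N\circ\dots\circ F_1$ such that the points $a_i=G(z_i)$ satisfy (5).
- **(b)** Take the product dataset of Section 5.2.
- **(c)** Add a sufficiently distant outlier for $F_N$, then one for $F_{N-1}$, and so on down to $F_1$.

### 6.3 Shrinking Recipe

The second recipe transfers these datasets to an arbitrary diffusion model. Fix $p\in M$ and a chart in which $p=0$ and $g(p)=I$. For a dataset $S$ in $\mathbb R^d$ and small $\varepsilon>0$, let $\varepsilon S=\sum_jw_j\delta_{\varepsilon y_j}$, regarded as a dataset on $M$. Write $X$ for the flow of the one-point dataset $\delta_p$, and $X^\varepsilon$ for the flow of $\varepsilon S$. The symbol $T_S$ still refers to the standard model.

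**Proposition 6.2.** The limit $W=\lim_{t\to0}X_t/\sqrt t$ exists a.s. and has law $\gamma$. For every $S$ and every sequence $\varepsilon\to0$, the flows can be realized on one probability space so that
$$X^\varepsilon_\tau\to X_\tau\ \text{ in probability},\qquad \mathbb P\big(X_0^\varepsilon=\varepsilon T_S(W)\big)\to1.$$
Moreover, the law of $X_\tau^\varepsilon$ converges to that of $X_\tau$ in total variation.

*Proof.* See Appendix A.6. ∎

The joint law of $(W,X_\tau)$ does not depend on $S$. This is what allows us to use Lemma 5.1 without knowing the flow at large times.

### 6.4 Main Theorems

Throughout this subsection $d\ge2$. The proofs are in Appendix A.7.

**Theorem 6.1.** For any distinct $z_1,\dots,z_n\in\mathbb R^d$ and any $y_1,\dots,y_n\in\mathbb R^d$, there is a dataset $S$ such that $T_S=y_i$ on a neighborhood of $z_i$ for every $i$. The weights can be taken rational, so that $S$ is the empirical measure of a finite list of samples.

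**Theorem 6.2.** Consider the standard model.

(a) A cost that characterizes $P_S$ in the weak sense for every dataset $S$ is trivial.

(b) Fix $k\in\mathbb N$. Assign to each dataset $S$ a cost $c_S$ that depends only on the support of $S$ and on its moments of order at most $k$. Then, for some $S$, the cost $c_S$ does not characterize $P_S$.

**Theorem 6.3.** Consider any diffusion model. Let $c$ be a cost such that $c(z,\cdot)$ is locally Lipschitz for every $z$. If $c$ characterizes $P_S$ in the weak sense for every dataset $S$, then $c$ is trivial.

For $\delta>0$, the smooth positive density $\rho_\delta^S$ may itself serve as the data law. Its sampler is the law of $(X^S_{\tau+\delta},X^S_\delta)$. In the standard model, these data laws are isotropic Gaussian mixtures.

**Corollary 6.1.** For continuous $c$, Theorems 6.2(a) and 6.3 remain true if their hypothesis is imposed only on the data laws $\rho^S_\delta$. In particular, let $\psi:M\to\mathbb R^N$ be locally Lipschitz and non-constant. In every diffusion model on $M$, some smooth positive data density has a sampler that violates (3) for the cost $|\psi(z)-\psi(y)|^2$.

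**Remark 6.1.** The condition $d\ge2$ is necessary. On $\mathbb R$ the flow preserves order, so (3) holds for $c(z,y)=|z-y|^2$.

## 7 Conclusions and Discussion

### 7.1 Generalization of the Recipes

The Shrinking Recipe uses only the Gaussian short-time behavior of the transition density and continuous dependence on the data. We expect it to apply to time-dependent elliptic coefficients as well, but we have not proved this. Degenerate processes, such as kinetic Langevin dynamics, have a different local model and are not covered.

### 7.2 Conclusion

The failure of the probability flow to be an optimal transport cannot be repaired by changing the cost, the drift or the metric. At small scales every elliptic model contains the standard sampler, and the standard sampler can realize any finite assignment.

Our results concern exact optimality. The datasets we construct span many scales, and the neighborhoods in Theorem 6.1 may have very small Gaussian measure. The results are therefore consistent with the near-optimality on average observed by Khrulkov et al. (2023).

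## A Appendix

### A.1 The heat kernel and the proof of Lemma 3.1

We use the classical short-time expansion. For $x,y$ in a small coordinate ball and $0<t\le1$,
$$k_t(y,x)=(2\pi t)^{-d/2}e^{-\operatorname{dist}(x,y)^2/(2t)}A(t,y,x)+R(t,y,x). \tag{8}$$
Here $A$ is smooth up to $t=0$, $A(0,y,y)=1$, and $R$ and $\nabla_xR$ are bounded. For compact $M$ this follows from Berline et al. (1992, Theorem 2.30), which allows first-order terms.

For general $M$, embed a slightly larger ball, with its $g$ and $b$, in a compact manifold. Let $\mathcal L=\frac12\Delta+b$. The difference of the two kernels, extended by zero to $t\le0$, is annihilated in the sense of distributions by the parabolic operator $2\partial_t-\mathcal L_y-\mathcal L_x^*$. It is therefore smooth, which gives (8). For the same reason, $k_t$ is smooth up to $t=0$ away from the diagonal.

*Proof of (a).* Let $\chi_j$ be a smooth compactly supported function, equal to $1$ near $y_j$ and to $0$ near the other data points. By (H1),
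$$\mathbb E\int_0^{t_1}\Big|\frac d{dt}\chi_j(X^S_t)\Big|\,dt=\int_0^{t_1}\!\!\int\big|\langle\nabla\chi_j,\ \rho^S_tb-\tfrac12\nabla\rho^S_t\rangle\big|\,d\mathrm{vol}\,dt. \tag{9}$$
This is finite because $\nabla\chi_j$ is supported away from the data. So the vector $(\chi_j(X^S_t))_j$ converges a.s. as $t\to0$.

Since $\rho^S_t\to S$ weakly, the limit is the $j$-th basis vector with probability $w_j$. Set $X^S_0=y_j$ on that event. The distance from $X_t^S$ to the support of $S$ tends to zero in probability, so $X_t^S\to X_0^S$ in probability.

*Proof of (b).* The pair $(\rho^S,v^S)$ solves the continuity equation. This settles the compact case.

In the second case, put $\pi=e^{-V}\mathrm{vol}$. On a complete weighted manifold of finite mass, the diffusion does not explode (Grigor'yan, 2009, Chapter 11). Let $h_t=e^V\rho_t^S$. By reversibility,
$$\|h_t\|_{L^2(\pi)}^2\le\max_je^{V(y_j)}k_{2t}(y_j,y_j).$$
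The spectral gap now gives $h_t\to1$ in $L^2(\pi)$. For each $t_0>0$ it also gives $\|\nabla h_t\|_{L^2(\pi)}\le Ce^{-at}$ for $t\ge t_0$, with $C,a>0$ uniform over datasets in a compact set. Hence
$$\int|v_t^S|\rho_t^S\,d\mathrm{vol}=\tfrac12\int|\nabla h_t|\,d\pi\le Ce^{-at}.$$

Start (1) from $X_1\sim\rho_1^S$ and take the maximal solution. By Liouville's formula, the law of $X_t$, restricted to the event that the solution exists at time $t$, is at most $\rho^S_t$. So the part of the trajectory with $t\ge t_0$ has finite expected length.

By completeness, the solution a.s. exists for all $t>0$ and converges as $t\to\infty$. Its law at time $t$ is then exactly $\rho_t^S$, and the limit has law $\pi$. The exponential bound gives the uniformity in (H2). ∎

### A.2 Proof of Lemma 3.2

Suppose $|x-sy|\le\kappa s$ and $r=|y_j-y|\ge3\kappa$. Then
$$|x-sy_j|^2-|x-sy|^2\ge s^2(r^2-2\kappa r)\ge s^2r^2/3.$$
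Consequently
$$|m_S(x,s)-y|\le w^{-1}\sup_{r\ge3\kappa}re^{-s^2r^2/6}.$$
The right side decreases to $0$. Choose $s_*$ so that it is less than $\kappa$ for $s\ge s_*$.

If $|Z-sy|<\kappa s$ holds at some time $s\ge s_*$, it then holds at all later times. In that case $\frac d{ds}(Z-sy)\to0$, so $Z/s\to y$. The reverse inclusion is immediate. Thus the cell is the stated union, which is an increasing union of open sets.

The law of $W+sY$, with $W\sim\gamma$ and $Y\sim S$ independent, solves the continuity equation with velocity $m_S$. It is therefore the law of $Z_S(W,s)$, and
$$\gamma(\Gamma_S(y))=\lim_{s\to\infty}\mathbb P(|W/s+Y-y|<\kappa)=S(\{y\}).\qquad∎$$

### A.3 Proof of Lemma 5.1

(a) The sets $U$ and $U'$ are open neighborhoods of $z$ and $z'$. Consider the event $\{W\in U,\ W'\in U'\}$. Compatibility with $S$ gives $\xi\le\xi'$ there. Compatibility with $S'$, with the two copies exchanged, gives $\xi'\le\xi$. Conditionally on this event, $\xi$ and $\xi'$ are independent and equal. So both equal one constant.

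(b) Countably many of the sets $U\times U'$ cover $\{(z,z'):z\ne z'\}$, and $W\ne W'$ a.s. Hence $\xi=\xi'$ a.s., and $\xi$ is constant. ∎

### A.4 Proof of Lemma 6.1

Let $B>0$ bound the norms of the points of $S$. Then $|m_S|\le B$. The Jacobian $\nabla_xm_S$ is $s$ times a covariance matrix of these points, so its norm is at most $sB^2$. By Grönwall's inequality, for any $a\in\mathbb R^d$ and any $C^1$ curve $Z$ on $[s_0,s_1]$,
$$\sup_{[s_0,s_1]}|Z(s)-Z_S(a,s)|\le e^{B^2s_1^2}\Big(|Z(s_0)-a|+Bs_0+\int_{s_0}^{s_1}|Z'-m_S(Z,s)|\,ds\Big). \tag{10}$$

Next let $\tilde S=(1-\theta)S+\theta Q$, $|x|\le K$ and $s\le s_1$. Bounding the denominator of $m_{\tilde S}$ from below by the contribution of $S$ gives
$$|m_{\tilde S}(x,s)-m_S(x,s)|\le\frac{\theta\,e^{(K+s_1B)^2/2}}{1-\theta}\int(|u|+B)\,e^{-(s|u|-K)_+^2/2}\,Q(du). \tag{11}$$
Let $w$ be the weight of $y$ in $S$.

*(a)* Put $a=F_{e,\lambda}(z)$ and $Z_L=Z_{S_L}(z,\cdot)$. Choose $s_1\ge s_*(w/\lambda,\kappa)$ with $|Z_S(a,s_1)-s_1y|<\kappa s_1$. By Lemma 3.2 it suffices to show that $Z_L(s_1)\to Z_S(a,s_1)$ as $L\to\infty$.

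The curve $r\mapsto Z_L(r/L)$ solves (2) for the dataset obtained from $S_L$ by dividing all points by $L$. The corresponding vector field converges locally uniformly to $m_{S^\circ}$. So for each fixed $r_0$,
$$Z_L(r_0/L)\to Z_{S^\circ}(z,r_0).$$

Take $K=|a|+Bs_1+1$, $r_0\ge K$ and $L\ge B$. Apply (11) with $Q=\delta_{Le}$ and $\theta=1-\lambda^{-1}$. As long as $|Z_L|\le K$, the integral in (10), started at $s_0=r_0/L$, is at most
$$C\int_{r_0}^\infty e^{-(r-K)^2/2}\,dr,$$
where $C$ does not depend on $r_0$ or $L$.

By (6), the right side of (10) can be made arbitrarily small by taking first $r_0$ and then $L$ large. Once it is below $1$, the curve $Z_L$ cannot reach norm $K$ on $[s_0,s_1]$, since $|Z_S(a,s)|\le K-1$ there. So the estimate holds up to $s_1$, and the convergence follows.

*(b)* Choose $s_1\ge s_*(w/2,\kappa)$ with $|Z_S(z,s_1)-s_1y|<\kappa s_1$, and let $K=|z|+Bs_1+1$. For every $u$,
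$$\int_0^{s_1}(|u|+B)\,e^{-(s|u|-K)_+^2/2}\,ds\le K+2+Bs_1.$$
Use (10) with $s_0=0$ and $a=z$, together with (11) and the same exit argument. For small $\theta$ we get $|Z_{\tilde S}(z,s_1)-Z_S(z,s_1)|\le C\theta$, uniformly in $Q$. Lemma 3.2 concludes the proof. ∎

### A.5 Proof of Proposition 6.1

**Step 1: moving a remote point.** *For $K>0$ and $\eta\in(0,1)$ there is $R>0$ with the following property. If $|p|\ge R$ and $|q|\ge16|p|$, some chain sends $p$ to $q$, is defined on $\{|x|\le K\}$, and displaces each point of this ball by less than $\eta$.*

Since $d\ge2$, there are points $p=p_0,p_1,\dots,p_4=q$ with $|p_{j+1}|\ge2|p_j|$ and with angle at most $\pi/4$ between consecutive ones. Let $F_{e_j,\lambda_j}$ be the move (7) from $p_j$ to $p_{j+1}$. Then
$$e_j\cdot p_j\ge\frac{(2^{-1/2}-2^{-1})\,|p_{j+1}|\,|p_j|}{\frac32|p_{j+1}|}\ge\frac R8,$$
so $1<\lambda_j<1/\Phi(R/8)$. For large $R$, each of the four moves is therefore defined on $\{|x|\le K+1\}$ and displaces its points by less than $\eta/4$.

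**Step 2: running a chain in the presence of a remote point.** *Let the chain $G$ be defined at $a_1,\dots,a_m$, and let $\eta\in(0,1)$. There are $\delta,R>0$ with the following property. If $|a_i'-a_i|<\delta$ for all $i$ and $|p|\ge R$, then for every $q$ of sufficiently large norm some chain $G'$ satisfies $G'(p)=q$ and $|G'(a_i')-G(a_i)|<\eta$ for all $i$.*

We use induction on the length of $G$. For the empty chain, take $\delta=\eta/2$ and apply Step 1 with $\eta/2$.

Now let $G=H\circ F$ with $F=F_{e,\lambda}$. Let $\delta_H,R_H$ be the constants for $H$ at the points $F(a_i)$. Choose $\delta<1$ so that, for each $i$, $F$ is defined on the $2\delta$-ball around $a_i$ and maps it into the $\delta_H$-ball around $F(a_i)$.

By Step 1, if $R$ is large, then for every sufficiently large $r$ some chain sends $p$ to $-re$ and displaces each $a_i'$ by less than $\delta$. For large $r$, the move $F$ is defined at $-re$, and
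$$|F(-re)|=|\Phi^{-1}(\lambda\Phi(-r))|\ge R_H.$$
Apply this chain, then $F$, and then the induction hypothesis for $H$.

**Step 3: induction on $n$.** For $n=1$, use (7). Let $n\ge2$ and assume the proposition for $n-1$ points. Call $z_k$ *exposed* if some unit vector $e$ satisfies $e\cdot z_k>e\cdot z_i$ for all $i\ne k$. We claim:

$(*)$ *Suppose $z_k$ is exposed. Prescribe an order of first coordinates and open sets $O_i$ for the other points. Then, for every $q$ of sufficiently large norm, some chain sends $z_k$ to $q$ and arranges the other points as prescribed, within a bounded set independent of $q$.*

To prove it, put $\lambda_*=1/\Phi(e\cdot z_k)$. As $\lambda\uparrow\lambda_*$, we have $|F_{e,\lambda}(z_k)|\to\infty$. The other points converge to the distinct points $a_i=F_{e,\lambda_*}(z_i)$.

By induction, some chain $G$ arranges the $a_i$ as prescribed. The prescribed conditions are open, so they survive perturbations of some size $\eta$. Take $\delta,R$ from Step 2. Apply $F_{e,\lambda}$ with $\lambda$ so close to $\lambda_*$ that the hypotheses of Step 2 hold, and then apply Step 2. This proves $(*)$.

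A point $z_k$ of largest norm is exposed, with $e=z_k/|z_k|$. If $k\ne n$, use $(*)$ to give $z_n$ the largest first coordinate among the points other than $z_k$, and to send $z_k$ to $(-r,0)$ with $r$ large. The resulting points are distinct, and the $n$-th is exposed.

We may thus assume that $z_n$ is exposed. Use $(*)$ to arrange $z_1,\dots,z_{n-1}$ as required and to send $z_n$ to $(r,\zeta)$, with $\zeta\in O_n$ and $r$ large. ∎

### A.6 Proof of Proposition 6.2

Let $B>0$ bound the norms of the points of $S$. We work in the chart and write $\sigma=\sqrt t$.

**Step 1: the local equation.** Let $|x|,|y|\le K\sigma$. Since $g(0)=I$, Taylor's formula gives
$$\operatorname{dist}(x,y)^2=|x-y|^2+O(\sigma^3),\qquad\partial_x\operatorname{dist}(x,y)^2=2(x-y)+O(\sigma^2).$$
By (8), with constants depending on $K$,
$$(2\pi t)^{d/2}k_t=e^{-|x-y|^2/(2t)}+O(\sigma),\qquad \sigma(2\pi t)^{d/2}\partial_xk_t=\frac{y-x}\sigma\,e^{-|x-y|^2/(2t)}+O(\sigma). \tag{12}$$

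Put $x=\sigma Z$ and $s=\varepsilon/\sigma$, and suppose $|Z|\le K$ and $sB\le K$. Sum (12) over the points of $\varepsilon S$. The leading term of the first sum is at least $e^{-2K^2}$, so
$$\sigma\,\partial_x\log\rho_t^{\varepsilon S}=s\,m_S(Z,s)-Z+O(\sigma).$$
Since $g^{-1}(x)=I+O(\sigma)$ and $b$ is locally bounded,
$$v_t^{\varepsilon S}=\frac{Z-s\,m_S(Z,s)}{2\sigma}+O(1).$$
For $Z=X^\varepsilon_{\sigma^2}/\sigma$ we have $dZ/d\sigma=2v-Z/\sigma$. Thus there are $\sigma_K,C_K>0$, independent of $\varepsilon$, such that
$$\Big|\frac{dZ}{d\sigma}-m_S(Z,s)\frac{ds}{d\sigma}\Big|\le C_K\qquad\text{when }|Z|\le K,\ sB\le K,\ \sigma\le\sigma_K. \tag{13}$$

**Step 2: the limit $W$.** The dataset $\delta_p$ is the case $\varepsilon=0$, where (13) reads $|dZ/d\sigma|\le C_K$. If $|Z|\le K-1$ at some $\sigma<\min(\sigma_K,1/C_K)$, then $|Z|<K$ for all smaller $\sigma$, and $Z$ converges.

By (12), the density of $X_t/\sqrt t$ converges locally uniformly to that of $\gamma$. So the limit $W$ exists with probability at least $\gamma(|x|\le K-1)$, for every $K$. Hence it exists a.s., and $W\sim\gamma$.

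**Step 3: positive times.** By Scheffé's lemma, $\rho_t^{\varepsilon S}\to\rho_t^{\delta_p}$ in total variation for each finite $t>0$. Together with (H2), this gives the last assertion of the proposition.

Couple the flows so that $\mathbb P(X_1^\varepsilon=X_1)\to1$. The fields $v^{\varepsilon S}$ converge locally uniformly on $(0,\infty)\times M$ to the smooth field $v^{\delta_p}$. By continuous dependence for ODEs, $X_t^\varepsilon\to X_t$ in probability for each finite $t>0$. If $\tau=\infty$, the uniformity in (H2) extends this to $t=\infty$.

**Step 4: times of order $\varepsilon^2$.** Fix $s_1>0$. Let $Z^\varepsilon$ be the value of $X^\varepsilon_{\sigma^2}/\sigma$ at $\sigma=\varepsilon/s_1$. Take $K>Bs_1+1$, $\sigma_0<\min(\sigma_K,1/C_K)$ and $\varepsilon<\sigma_0s_1$. Consider the event
$$|X^\varepsilon_{\sigma_0^2}|/\sigma_0\le K-Bs_1-1.$$
On this event, (13) keeps $|Z|<K$ as $\sigma$ decreases from $\sigma_0$ to $\varepsilon/s_1$. By (10),
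$$|Z^\varepsilon-Z_S(W,s_1)|\le e^{B^2s_1^2}\Big(\big|X^\varepsilon_{\sigma_0^2}/\sigma_0-W\big|+B\varepsilon/\sigma_0+C_K\sigma_0\Big).$$
Let $\varepsilon\to0$, then $\sigma_0\to0$, then $K\to\infty$. Steps 2 and 3 give
$$Z^\varepsilon\to Z_S(W,s_1)\quad\text{in probability}. \tag{14}$$

**Step 5: smaller times.** Choose $\kappa>0$ so that the points of $S$ are at mutual distance at least $3\kappa$. Let $\chi_j$ be a smooth function, equal to $1$ on the $\kappa$-ball around $y_j$ and supported in the $2\kappa$-ball.

Apply (9) to the dataset $\varepsilon S$ and the function $\chi_j(\cdot/\varepsilon)$. The gradient of this function is $O(1/\varepsilon)$. It is supported on a set of volume $O(\varepsilon^d)$ at distance at least $\kappa\varepsilon$ from the data. On that set, (8) gives
$$\rho^{\varepsilon S}_t+|\nabla\rho^{\varepsilon S}_t|\le C\big(t^{-(d+1)/2}e^{-\varepsilon^2/(Ct)}+1\big).$$
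Take $t_1=\varepsilon^2/s_1^2$ in (9) and substitute $t=\varepsilon^2r$. For small $\varepsilon$ we obtain
$$\mathbb E\,\big|\mathbf 1\{X^\varepsilon_0=\varepsilon y_j\}-\chi_j(Z^\varepsilon/s_1)\big|\le C\int_0^{1/s_1^2}\big(r^{-(d+1)/2}e^{-1/(Cr)}+1\big)\,dr,$$
with $C$ independent of $\varepsilon$ and $s_1$.

Let $\varepsilon\to0$ using (14), and then let $s_1\to\infty$. The right side tends to zero, and $\chi_j(Z_S(W,s_1)/s_1)\to\mathbf 1\{T_S(W)=y_j\}$ a.s. This holds for every $j$, so $\mathbb P(X_0^\varepsilon=\varepsilon T_S(W))\to1$. ∎

### A.7 Proofs of the main theorems

**Proof of Theorem 6.1.** Relabel so that $y_1^1\le\dots\le y_n^1$. Take neighborhoods $O_i$ of $y_i^\perp$ so small that points chosen from them inherit all strict inequalities between corresponding coordinates of the $y_i^\perp$.

Proposition 6.1 gives a chain $G=F_N\circ\dots\circ F_1$ such that the points $a_i=G(z_i)$ satisfy (5). Section 5.2 gives a dataset $S_N$ with $T_{S_N}(a_i)=y_i$.

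For $j=N,\dots,1$, apply Lemma 6.1(a) to $S_j$ and $F_j$, with $L$ large enough for all $n$ points. This yields a dataset $S_{j-1}$ with
$$T_{S_{j-1}}\big(F_{j-1}\circ\dots\circ F_1(z_i)\big)=y_i\quad\text{for all }i.$$
So $T_{S_0}(z_i)=y_i$. Lemma 6.1(b), with $Q$ supported on the points of $S_0$, lets us make the weights rational. Since cells are open, the theorem follows. ∎

In particular, for any $y\ne y'$, overlapping datasets exist at every pair $z\ne z'$.

**Proof of Theorem 6.2.**

(a) Fix $y\ne0$ and take $y'=0$. By (3), $\xi=c(W,y)-c(W,0)$ is compatible with every dataset. By Lemma 5.1(b), it is a.s. equal to a constant $c_2(y)$. Take $c_1=c(\cdot,0)$ and $c_2(0)=0$.

(b) Let $S,S'$ overlap at some $(z,z')$. Mix a small multiple of each into the other. By Lemma 6.1(b) they still overlap, and they now have the same support.

To match the moments, let $\Lambda=\{1,\dots,k+1\}^d$. The monomials of degree at most $k$ are linearly independent on $\Lambda$. So for fixed $\theta\in(0,1)$ there are signed measures $\eta_L$ on $\Lambda$, of total mass zero and tending to $0$ as $L\to\infty$, such that
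$$\theta L^{|\beta|}\int x^\beta\,d\eta_L=(1-\theta)\int x^\beta\,d(S'-S),\qquad1\le|\beta|\le k.$$
Let $Q_0$ be uniform on $\Lambda$. Let $Q$ and $Q'$ be the images of $Q_0+\eta_L$ and $Q_0$ under $x\mapsto Lx$. For large $L$, the datasets
$$(1-\theta)S+\theta Q\quad\text{and}\quad(1-\theta)S'+\theta Q'$$
have the same support and the same moments up to order $k$. By Lemma 6.1(b), they still overlap if $\theta$ was chosen small and $L$ is large. Rename them $S,S'$, and let $c=c_S=c_{S'}$.

Suppose $c$ characterizes both samplers. By Lemma 5.1(a), $c(\cdot,y)-c(\cdot,y')$ is a.e. constant on $U\cup U'$. Choose subsets of $U$ and $U'$ with the same positive Gaussian measure, and exchange the values of $T_S$ on them. This gives a different coupling with the same marginals and the same cost, contradicting uniqueness. ∎

**Proof of Theorem 6.3.** By the theorems of Rademacher and Fubini, almost every $p\in M$ has the property that $c(z,\cdot)$ is differentiable at $p$ for almost every $z$. Fix such a $p$, a chart as in Section 6.3, a vector $u\ne0$ and a sequence $\varepsilon\to0$. For almost every $z$,
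$$f_\varepsilon(z):=\frac{c(z,\varepsilon u)-c(z,0)}\varepsilon\ \longrightarrow\ f(z):=\partial_yc(z,0)\cdot u.$$
Let $S$ be any dataset in $\mathbb R^d$ containing $u$ and $0$, and use the coupling of Proposition 6.2. We claim that
$$f_\varepsilon(X_\tau^\varepsilon)\to f(X_\tau)\quad\text{in probability}. \tag{15}$$

The law $\nu$ of $X_\tau$ is equivalent to the volume, so $f_\varepsilon\to f$ in $\nu$-measure. The law of $X^\varepsilon_\tau$ tends to $\nu$ in total variation, so $(f_\varepsilon-f)(X_\tau^\varepsilon)\to0$ in probability. By Lusin's theorem, $f$ agrees with a continuous function outside a set of arbitrarily small $\nu$-measure. Total variation convergence and $X^\varepsilon_\tau\to X_\tau$ then give $f(X^\varepsilon_\tau)\to f(X_\tau)$ in probability. This proves (15).

Take an independent copy of the whole construction, marked by primes. Inequality (3) for $\varepsilon S$ gives
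$$f_\varepsilon(X^\varepsilon_\tau)\le f_\varepsilon(X'^{\,\varepsilon}_\tau)\quad\text{a.s. on }\{X^\varepsilon_0=\varepsilon u,\ X'^{\,\varepsilon}_0=0\}.$$
By (15) and Proposition 6.2, in the limit
$$f(X_\tau)\le f(X'_\tau)\quad\text{a.s. on }\{T_S(W)=u,\ T_S(W')=0\}.$$
So $\xi=f(X_\tau)$ is compatible with $S$, for $y=u$ and $y'=0$. For datasets that miss $u$ or $0$, compatibility is vacuous. The law of $(W,\xi)$ does not depend on $S$. Hence Lemma 5.1(b) shows that $f$ is constant almost everywhere.

Let $u$ range over a basis. We conclude that, for almost every $p$, the differential $d_yc(z,p)$ is the same for almost every $z$. By Fubini's theorem, for almost every pair $(z,z')$ the locally Lipschitz function $c(z,\cdot)-c(z',\cdot)$ has zero differential almost everywhere. Since $M$ is connected, this function is constant.

Fix a $z'$ for which this holds for almost every $z$, and call the constant $c_1(z)$. Then $c(z,y)=c_1(z)+c(z',y)$ for almost every $z$ and all $y$. ∎

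**Proof of Corollary 6.1.** As $\delta\to0$, the pair $(X^S_{\tau+\delta},X_\delta^S)$ converges in probability to $(X^S_\tau,X_0^S)$. For continuous $c$, inequality (3) passes to the limit. So it holds for every $P_S$, and the theorems apply.

A continuous trivial cost satisfies $c(z,z)+c(z',z')=c(z,z')+c(z',z)$ for all $z,z'$. For $c(z,y)=|\psi(z)-\psi(y)|^2$ this forces $\psi$ to be constant. ∎
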